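# The Minimax Regret of Every Two-Stage Causal MDP against an Adaptive Adversary

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a two-stage causal MDP, a first intervention steers the process to a random state, and a second intervention on that state's parallel causal graph generates a reward. Madhavan, Maiti, Sinha and Barman bound the simple regret in this model through the value $\lambda$ of a convex program, and prove near-tightness for deterministic transitions. We ask whether $\lambda$ measures the difficulty of some learning problem on *every* instance. It does: the problem is cumulative regret minimization, with known dynamics, against an adaptive adversary. For every transition matrix, all variable probabilities and every horizon $T$, the minimax regret is $\Theta(\sqrt{\lambda_T T})$, where $\lambda_T$ is a smoothed form of $\lambda$. The constants are universal, with no logarithmic gap and no burn-in. The lower bound needs only one change in the rewards at each state, after a preset number of visits. Some adaptivity is necessary, since oblivious adversaries can be polynomially weaker.

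## 1 Introduction

In a causal bandit, each action is an intervention on a causal graph, and the learner sees the variables of the graph along with the reward. A variable sometimes takes by chance the value that an intervention would have given it, so one round can be informative about many interventions. In the parallel graph, independent binary variables all point to the reward. For this graph, Lattimore et al. [3] captured the effect with a parameter $m$, which counts the variables that are too unbalanced to be studied by observation alone.

Madhavan et al. [1] added a stage. An intervention $a$ at a start state leads to state $i\in[k]$ with probability $P_{(a,i)}$, and state $i$ holds a parallel causal bandit with parameter $m_i$. Apart from a term for learning the dynamics, their algorithm has simple regret $\widetilde O(\sqrt{\lambda/T})$, where

$$\lambda=\min_{f}\ \max_a\Big(\sum_{i\in[k]}P_{(a,i)}\sqrt{\frac{m_i}{(P^\top f)_i}}\Big)^2 \tag{1}$$

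and $f$ ranges over frequency vectors, that is, distributions on the first-stage interventions.

The parameter $\lambda$ is sensitive to how the rows of $P$ overlap. The lower bound in [1], however, uses deterministic transitions, for which $\lambda$ is simply $\sum_i m_i$. So it is unclear whether the general expression describes the model or only one algorithm. This leads to our question.

> *Is there a learning problem whose difficulty is given by $\lambda$ on every instance?*

Learning fixed rewards is not such a problem (Section 5). We show that learning rewards that can react to the learner is.

For a stylized example, consider a clinic whose first prescription moves a patient into one of $k$ conditions, and whose second prescription treats that condition. The effect of a treatment may disappear once enough patients with the condition have been seen, perhaps because a supply runs out. The clinic is compared with the best fixed protocol, evaluated under the circumstances that actually held on each day. Our results show that this one kind of change already makes the problem as hard, up to a constant, as arbitrary adaptive changes.

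### 1.1 Additional Related Work

The follow-up [2] extends the upper bound of [1] to more general graphs. Its lower bound is again for a chosen transition matrix. Shahverdikondori et al. [4] obtain tight simple regret rates for every context distribution, in a model whose target distribution does not depend on the learner's action. Lu et al. [5] study cumulative regret in causal MDPs with fixed rewards.

For adversarial rewards and known transitions, Zimin and Neu [6] give regret $\widetilde O(\sqrt{HSAT})$ with $H$ stages, $S$ states and $A$ actions. The minimax rate for unknown transitions was recently settled up to logarithmic factors [7, 8]. These bounds are tight for the worst transition kernel, and they do not use causal side observations.

Our model is also a bandit with mediator feedback, with policies as actions. The best general bounds there have the form $\widetilde O(\sqrt{\mathcal C\,T\log|\mathcal A|})$, for an overlap measure $\mathcal C$ [9, 10], or $O(\sqrt{\min\{|\mathcal A|,|\mathcal Z|\}T})$ [11]. Here $\mathcal A$ and $\mathcal Z$ are the sets of actions and mediator values, and both can be exponentially large in our model. The corresponding lower bounds concern particular families of mechanisms. To our knowledge, no earlier result determines the regret for every two-stage kernel, even without causal structure.

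Several of our tools are borrowed. The algorithm runs follow-the-regularized-leader over occupancy measures, following [6]. It uses the EXP4 estimator [12], optionally with implicit exploration [13]. Setting learning rates from an exploration design resembles balanced mirror descent for games [14]. Our duality statements are in the style of the Kiefer–Wolfowitz theorem [15]. The logarithm in our causal parameter parallels the one found for feedback graphs in [16].

Chase et al. [17] use an adaptive adversary for a tight lower bound on bandits with expert advice. Adversaries that neutralize what a learner has found appear in memory-bounded prediction [18]. Gaps between adaptive and oblivious adversaries are known in bandit classification [19].

### 1.2 Our Contributions

We show that, for every instance with known dynamics and every $T\ge1$, the minimax regret against adaptive adversaries is within universal constant factors of

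$$G_T:=\max_f\ \sum_{i\in[k]}\min\Big\{T(P^\top f)_i,\ \sqrt{\mu_i\,T(P^\top f)_i}\Big\}. \tag{2}$$

Here $\mu_i$ is a smoothed version of $m_i$. Each summand is the regret rate of one parallel bandit played $T(P^\top f)_i$ times. The quantity $G_T$ has the same order as $\sqrt{\lambda_TT}$, where $\lambda_T$ is a smoothed version of (1).

The upper bound (Theorem 1) comes from an algorithm that solves one convex program per round. The lower bound (Theorem 2) hides an effect at every state and removes it after a quota of visits. The same vector supplies the learning rates in the first proof and the effect sizes in the second.

With one state, the result gives the minimax cumulative regret of every parallel causal bandit, including its logarithmic factor. With $H$ stages, it determines the regret up to a factor $O(H)$. Finally, Theorem 3 shows that the lower bound cannot be extended to oblivious adversaries on every instance.

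## 2 Notation and Preliminaries

We largely follow the notation of [1]. Logarithms are natural.

State $i\in[k]$ carries $n_i\ge1$ independent Bernoulli variables $X^i_j$ with means $q^i_j$. After relabelling values, we may assume $q^i_j\le1/2$. Write $n=\max_i n_i$. The set $\mathcal I_i$ of atomic interventions consists of $do()$ and all $do(X^i_j=z)$ with $z\in\{0,1\}$. Let $K=\sum_{i\in[k]}|\mathcal I_i|$.

For $b\in\mathcal I_i$, let $Q^i_b$ be the law of the variables under $b$. Let $q^i(b)$ be the probability that $b$ occurs by itself. It equals $1$ for $do()$, $q^i_j$ for $do(X^i_j=1)$, and $1-q^i_j$ for $do(X^i_j=0)$. By independence,

$$q^i(b)\,Q^i_b(x)\le Q^i_{do()}(x)\qquad\text{for all }x\in\{0,1\}^{n_i}. \tag{3}$$

The transition matrix $P$ has one row for each first-stage intervention. It may be any row-stochastic matrix with no zero column. The variables at the start state matter only through $P$, and the learner may observe them. Let $\mathcal P=\{P^\top f\}$ be the convex hull of the rows, and let $p_+$ be the least positive entry of $P$.

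**Protocol.** The learner knows $P$, the $q^i_j$ and $T$. In round $t$:

1. The adversary chooses mean rewards $r_t(i,x)\in[0,1]$ as a function of the earlier rounds.
2. The learner picks a first-stage intervention $a_t$ and sees a state $S_t$ drawn from row $a_t$.
3. The learner picks $b_t\in\mathcal I_{S_t}$, then sees $X_t\sim Q^{S_t}_{b_t}$ and $R_t\sim\mathrm{Bernoulli}(r_t(S_t,X_t))$.

The adversary is *oblivious* if $r_1,\dots,r_T$ are fixed in advance, and *stationary* if they are also equal. We write $\mathbb E_t$ for expectation given the first $t-1$ rounds.

A policy $\pi$ selects one intervention at each state. Define

$$\bar r_t(i,b)=\sum_xQ^i_b(x)\,r_t(i,x),\qquad V_t(\pi)=\sum_iP_{(\pi(0),i)}\,\bar r_t(i,\pi(i)),$$

$$\mathrm{Regret}_T=\max_\pi\ \mathbb E\sum_{t=1}^T\big(V_t(\pi)-R_t\big).$$

This is the usual pseudo-regret, measured on the reward functions that were actually chosen. The minimax regret $\mathrm{Regret}^*_T$ is its infimum over learners of its supremum over adversaries.

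**Causal parameters.** With the means at state $i$ sorted increasingly, the parameter used in [1] is $m_i=\max\{j:q^i_{(j)}<1/j\}$.

**Definition 1.** The *smoothed causal parameter* $\mu_i$ is the unique positive solution of

$$\mu_i=2\sum_{j=1}^{n_i}\exp(-q^i_j\mu_i).$$

*Remark 1.* Roughly, $m_i$ is the value $m$ at which $m$ variables satisfy $q^i_jm<1$. Definition 1 replaces this threshold by an exponential weight. If all means are $0$, the state is an ordinary bandit with $n_i+1$ arms and $\mu_i=2m_i=2n_i$. If all means are $1/2$, then $m_i=1$ and $\mu_i=\Theta(\log 2n_i)$.

The next lemma is proved in Appendix A.

**Lemma 1.** At every state $i$:

- (a) $\max\{1,m_i/2\}\le\mu_i\le4m_i\log(en_i/m_i)$;
- (b) $\sum_{b\in\mathcal I_i}e^{-q^i(b)\mu_i}\le2\mu_i$;
- (c) $\sum_x\max_{b\in\mathcal I_i}Q^i_b(x)\le3\mu_i$.

## 3 Main Algorithm and its Analysis

The parameter in our bounds is

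$$\lambda_T:=\min_f\ \max_a\Big(\sum_iP_{(a,i)}\sqrt{\frac{\mu_i}{(P^\top f)_i+\mu_i/T}}\Big)^2. \tag{4}$$

It differs from (1) in two ways. It uses $\mu_i$ in place of $m_i$, and the term $\mu_i/T$ caps the contribution of rarely visited states.

Both of our proofs work with a companion concave program. Fix

$$\rho^*=P^\top f^*\in\arg\max_{\rho\in\mathcal P}\sum_i\sqrt{\mu_i(\mu_i+T\rho_i)},\qquad \Delta_i=\sqrt{\frac{\mu_i}{\mu_i+T\rho^*_i}},\qquad\varepsilon=\langle\rho^*,\Delta\rangle. \tag{5}$$

The gradient of the objective at $\rho^*$ is $T\Delta/2$. First-order optimality therefore gives

$$\langle\rho,\Delta\rangle\le\varepsilon\qquad\text{for every }\rho\in\mathcal P. \tag{6}$$

The next lemma is proved in Appendix B.

**Lemma 2.** We have $\sqrt{\lambda_TT}\le\varepsilon T\le\sqrt{2\lambda_TT}$ and $\varepsilon T\le G_T\le3\varepsilon T$.

Call state $i$ *heavy* if $T\rho^*_i\ge\mu_i$, and *light* otherwise. By (5),

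$$\mu_i\le2T\rho_i^*\Delta_i^2\ \text{ at heavy states},\qquad \Delta_i\ge1/\sqrt2\ \text{ at light states}. \tag{7}$$

The algorithm learns only at heavy states. Let $\mathcal Y$ be the set of nonnegative vectors $y(i,b)$, indexed by heavy $i$ and $b\in\mathcal I_i$, for which some $\rho\in\mathcal P$ satisfies $\sum_by(i,b)=\rho_i$ at every heavy state. This set is convex and compact.

The regularizer is built from the Bose–Einstein entropy $g(u)=(1+u)\log(1+u)-u\log u\ge0$:

$$\Psi(y)=-\sum_{i\text{ heavy}}\frac1{\Delta_i}\sum_{b\in\mathcal I_i}g\Big(\frac{y(i,b)}{c(i,b)}\Big),\qquad c(i,b)=\rho_i^*\Big(q^i(b)+\frac1{\mu_i}\Big).$$

Its Hessian is diagonal, with entries

$$\frac{1}{\Delta_i\,y(i,b)\,\big(y(i,b)+c(i,b)\big)}. \tag{8}$$

Thus $\Psi$ behaves like negative entropy below the scale $c(i,b)$ and like a log-barrier above it.

> **Algorithm 1: ALG-DW (Design-Weighted Leader)**
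>
> **Input:** horizon $T$ and a parameter $\gamma\ge0$.
>
> Solve (5), and set $\gamma_i=\gamma\rho_i^*\Delta_i/\mu_i$ at heavy states. For $t=1,\dots,T$:
>
> 1. Compute $y_t=\arg\min_{y\in\mathcal Y}\big\{\Psi(y)+\sum_{\tau<t}\langle y,\widehat\ell_\tau\rangle\big\}$, and a frequency vector $f_t$ such that $\rho_t=P^\top f_t$ witnesses $y_t\in\mathcal Y$.
> 2. Perform $a_t\sim f_t$. If $S_t$ is heavy, draw $b_t$ with probability proportional to $y_t(S_t,\cdot)$. Otherwise perform $do()$.
> 3. With $Z_t(i,x)=\sum_by_t(i,b)Q^i_b(x)$, set $\widehat\ell_t(i,b)=0$ for $i\ne S_t$. If $i=S_t$ is heavy, set
> $$\widehat\ell_t(i,b)=\frac{(1-R_t)\,Q^i_b(X_t)}{Z_t(i,X_t)+\gamma_i\,Q^i_b(X_t)}.$$

The set $\mathcal Y$ contains a strictly positive vector, and $g'(0+)=\infty$. Hence every $y_t$ is strictly positive. Note that $Z_t(i,x)$ is the conditional probability that $(S_t,X_t)=(i,x)$.

**Theorem 1.** For every instance, every $T\ge1$ and every adaptive adversary, ALG-DW with $\gamma=0$ satisfies

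$$\mathrm{Regret}_T\le15\sqrt{\lambda_TT}.$$

With $\gamma=\sqrt{\log(K+1)}$, it satisfies

$$\mathbb E\max_\pi\sum_{t=1}^T\big(V_t(\pi)-R_t\big)\le22\sqrt{\lambda_TT\log(K+1)}.$$

### 3.1 Proof of Theorem 1

We bound the range of the regularizer and the second moments of the estimates. Both bounds reduce to (6).

**Lemma 3.** For every $y\in\mathcal Y$, we have $0\le-\Psi(y)\le6\varepsilon T$.

*Proof.* For $z>0$, the concave function $g(u)-zu$ is maximized at $u=1/(e^z-1)$, where it equals $\log(1+u)$. Hence

$$g(u)\le zu+\frac1{e^z-1}\qquad\text{for all }u\ge0.$$

Apply this with $u=y(i,b)/c(i,b)$ and $z=1+q^i(b)\mu_i$. Then $zu=\mu_iy(i,b)/\rho^*_i$ and $1/(e^z-1)\le e^{-q^i(b)\mu_i}$. Let $\rho\in\mathcal P$ witness $y\in\mathcal Y$. Using Lemma 1(b), then (7), then (6),

$$-\Psi(y)\le\sum_{i\text{ heavy}}\frac{\mu_i}{\Delta_i\rho_i^*}(\rho_i+2\rho_i^*)\le2T\sum_i\Delta_i(\rho_i+2\rho^*_i)\le6\varepsilon T.\qquad\blacksquare$$

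Define

$$W_t=\sum_{i\text{ heavy}}\Delta_i\sum_b y_t(i,b)\big(y_t(i,b)+c(i,b)\big)\,\widehat\ell_t(i,b)^2.$$

**Lemma 4.** For every $\gamma\ge0$, we have $\mathbb E_tW_t\le5\varepsilon$.

*Proof.* Fix a heavy state and drop the indices $i,t$. Sums over $x$ range over the points with $Z(x)>0$, which include the support of every $Q_b$. We have $\mathbb E_t\widehat\ell(b)^2\le\sum_xQ_b(x)^2/Z(x)$. For each $x$, the weights $y(b)Q_b(x)/Z(x)$ sum to one over $b$. Therefore

$$\mathbb E_t\sum_by(b)\big(y(b)+c(b)\big)\widehat\ell(b)^2\le\sum_x\max_b\big(y(b)+c(b)\big)Q_b(x).$$

By (3), the maximum on the right is at most

$$Z(x)+\rho_i^*\Big(Q_{do()}(x)+\frac1{\mu_i}\max_bQ_b(x)\Big).$$

By Lemma 1(c), its sum over $x$ is at most $\rho_{t,i}+4\rho_i^*$. Multiply by $\Delta_i$, sum over $i$, and apply (6). $\blacksquare$

**Lemma 5.** On every sample path and for every $u\in\mathcal Y$,

$$\sum_t\langle y_t-u,\widehat\ell_t\rangle\le6\varepsilon T+\frac12\sum_tW_t.$$

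*Proof.* Let $F_t$ be the objective minimized by $y_t$, and let $B_\Psi$ be the Bregman divergence of $\Psi$. First-order optimality gives

$$F_{t+1}(y_{t+1})\ge F_t(y_t)+B_\Psi(y_{t+1},y_t)+\langle y_{t+1},\widehat\ell_t\rangle.$$

Summing and using $F_{T+1}(y_{T+1})\le F_{T+1}(u)$ yields

$$\sum_t\langle y_t-u,\widehat\ell_t\rangle\le\Psi(u)-\Psi(y_1)+\sum_t\Big[\langle y_t-y_{t+1},\widehat\ell_t\rangle-B_\Psi(y_{t+1},y_t)\Big].$$

Lemma 3 bounds $\Psi(u)-\Psi(y_1)$ by $6\varepsilon T$.

Each bracket splits over coordinates. A coordinate that increases contributes at most $0$, because $\widehat\ell_t\ge0$. Suppose a coordinate decreases by $v$, and let $\eta$ be its Hessian entry (8) at $y_t$. This entry is a decreasing function of the coordinate, so the contribution is at most $v\widehat\ell-\eta v^2/2\le\widehat\ell^{\,2}/(2\eta)$. These bounds add up to $W_t/2$. $\blacksquare$

Let $\ell_t(i,b)=1-\bar r_t(i,b)$. Associate with a policy $\pi$ the vector $u^\pi\in\mathcal Y$ given by $u^\pi(i,b)=P_{(\pi(0),i)}\mathbf 1\{\pi(i)=b\}$. Then $1-V_t(\pi)\ge\langle u^\pi,\ell_t\rangle$. By (6) and (7), the learner reaches a light state with probability at most $\sqrt2\,\varepsilon$. Hence

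$$V_t(\pi)-\mathbb E_tR_t\le\langle y_t-u^\pi,\ell_t\rangle+\sqrt2\,\varepsilon. \tag{9}$$

**Case 1: $\gamma=0$.** Here $\mathbb E_t\widehat\ell_t=\ell_t$. Inequality (9) and Lemmas 4 and 5 give

$$\mathrm{Regret}_T\le\big(6+\tfrac52+\sqrt2\big)\varepsilon T\le10\,\varepsilon T.$$

The first claim follows from Lemma 2.

**Case 2: $\gamma=\sqrt{\log(K+1)}$.** Lemma 5 is uniform in $u$, so only two further terms need bounding: $\sum_t\langle y_t,\ell_t-\widehat\ell_t\rangle$ and $\max_{u\in\mathcal Y}\sum_t\langle u,\widehat\ell_t-\ell_t\rangle$.

For the first, note that

$$\ell_t(i,b)-\mathbb E_t\widehat\ell_t(i,b)\le\gamma_i\sum_x\frac{Q^i_b(x)^2}{Z_t(i,x)}.$$

Averaging over $b$ as in Lemma 4 and using Lemma 1(c), we get $\mathbb E_t\langle y_t,\ell_t-\widehat\ell_t\rangle\le3\sum_{i\text{ heavy}}\gamma_i\mu_i\le3\gamma\varepsilon$.

For the second, the inequality $v/(1+v)\le\log(1+v)$ and the fact that $R_t\in\{0,1\}$ give

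$$\mathbb E_t\,e^{\gamma_i\widehat\ell_t(i,b)}\le1+\gamma_i\ell_t(i,b)\le e^{\gamma_i\ell_t(i,b)}.$$

Let $M$ be the maximum of $0$ and the at most $K$ quantities $\gamma_i\sum_t(\widehat\ell_t-\ell_t)(i,b)$. Then $\mathbb Ee^M\le K+1$, so $\mathbb EM\le\gamma^2$. By (7), $1/\gamma_i\le2T\Delta_i/\gamma$. Together with (6), this bounds the second term by $2M\varepsilon T/\gamma$, whose expectation is at most $2\gamma\varepsilon T$.

The total is at most $(10+5\gamma)\varepsilon T\le15\gamma\varepsilon T$, since $\gamma\ge1$. Lemma 2 completes the proof. $\blacksquare$

## 4 Lower Bound

We now show that the first bound of Theorem 1 is tight on every instance.

**Theorem 2.** For every instance, every $T\ge1$ and every learner, there is an adaptive adversary for which

$$\mathrm{Regret}_T\ge\frac{\sqrt{\lambda_TT}}{16000}.$$

This adversary changes the reward function of each state at most once, after a number of visits that is fixed in advance.

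### 4.1 Theorem 2: Proof Setup

With $\rho^*$ and $\Delta$ as in (5), assign to state $i$ an effect size and a quota:

$$\beta_i=\frac{\Delta_i}{2000},\qquad \nu_i=\lfloor4T\rho_i^*\rfloor+1.$$

Independently for each state, draw a hidden pair $h_i=(J_i,\sigma_i)\in[n_i]\times\{\pm1\}$ with

$$\mathbb P\{h_i=(j,\sigma)\}=\frac{e^{-q^i_j\mu_i}}{\mu_i}.$$

These probabilities sum to one by Definition 1.

State $i$ is *active* in round $t$ if it was visited fewer than $\nu_i$ times before that round. The adversary sets

$$r_t(i,x)=\begin{cases}\frac12+\beta_i\sigma_i\,(x_{J_i}-q^i_{J_i})&\text{if $i$ is active},\\[2pt] \frac12&\text{otherwise.}\end{cases}$$

Without quotas, the learner could settle on one row of $P$ and learn only the states in that row. With quotas, an effect disappears before the learner can gain much from it. Meanwhile, (6) prevents the learner from exhausting enough quotas to spoil the benchmark.

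The first of these facts is made precise by the following lemma, proved in Appendix C.

**Lemma 6.** Fix a state $i$ and the hidden pairs of all other states. Suppose $\beta_i\le1/4$ and $\beta_i^2(\nu_i-1)\le\delta^2\mu_i$ for some $\delta\in(0,1/4]$. Then, for every learner and on average over $h_i$,

$$\mathbb E\sum_{t=1}^T\mathbf 1\{S_t=i\}\big(R_t-\tfrac12\big)\le28\,\delta\,\beta_i(\nu_i-1).$$

### 4.2 Proof of Theorem 2

Expectations in this section include the draw of the hidden pairs.

**Proposition 4.1.** Every learner satisfies $\mathbb E\sum_t(R_t-\frac12)\le\frac T8\langle\rho^*,\beta\rangle$.

*Proof.* We have $\nu_i-1\le4T\rho^*_i$ and $\Delta_i^2T\rho_i^*\le\mu_i$. So Lemma 6 applies with $\delta=10^{-3}$, and state $i$ contributes at most $0.112\,T\rho^*_i\beta_i$. Sum over $i$. $\blacksquare$

Define a random benchmark policy $\pi^*$ as follows. Draw $\pi^*(0)\sim f^*$ independently of everything else. At state $i$, set $X^i_{J_i}$ to $1$ if $\sigma_i=1$, and to $0$ otherwise.

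**Proposition 4.2.** For every learner, $\mathbb E\sum_t(V_t(\pi^*)-\frac12)\ge\frac T4\langle\rho^*,\beta\rangle$.

*Proof.* While state $i$ is active, $\pi^*$ has mean reward $\frac12+\beta_i\alpha_i$ there. Here $\alpha_i=1-q^i_{J_i}$ if $\sigma_i=1$, and $\alpha_i=q^i_{J_i}$ otherwise. Thus $\alpha_i\in[0,1]$ and $\mathbb E\alpha_i=1/2$.

Let $T_i$ be the learner's total number of visits to state $i$. If $T_i<\nu_i$, the state is active in all $T$ rounds. By Markov's inequality,

$$\mathbb E\sum_t\big(V_t(\pi^*)-\tfrac12\big)\ge T\sum_i\rho_i^*\beta_i\,\mathbb E\big[\alpha_i\mathbf 1\{T_i<\nu_i\}\big]\ge T\sum_i\rho_i^*\beta_i\Big(\frac12-\frac{\mathbb ET_i}{\nu_i}\Big).$$

Since $T\rho_i^*/\nu_i\le1/4$, the right side is at least

$$\frac T2\langle\rho^*,\beta\rangle-\frac14\sum_i\beta_i\,\mathbb ET_i.$$

Whatever the learner does, the vector $(\mathbb ET_i/T)_i$ lies in $\mathcal P$. So (6) gives $\sum_i\beta_i\mathbb ET_i\le T\langle\rho^*,\beta\rangle$, and the claim follows. $\blacksquare$

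Subtracting the two bounds,

$$\mathbb E\sum_t\big(V_t(\pi^*)-R_t\big)\ge\frac T8\langle\rho^*,\beta\rangle=\frac{\varepsilon T}{16000}.$$

Some realization of the hidden pairs and of $\pi^*(0)$ attains at least this value. That realization specifies a deterministic adversary and a fixed policy. Theorem 2 now follows from Lemma 2. $\blacksquare$

### 4.3 Consequences

**Corollary 1.** For every instance and every $T\ge1$,

$$\mathrm{Regret}_T^*=\Theta\big(\sqrt{\lambda_TT}\big)=\Theta(G_T),$$

with universal constants. If $T\ge\lambda/p_+^2$, then the original parameter (1) satisfies

$$\Omega\big(\sqrt{\lambda T}\big)\le\mathrm{Regret}^*_T\le O\big(\sqrt{\lambda T\log(en)}\big).$$

If in addition all $q^i_j=0$, then $\mathrm{Regret}^*_T=\Theta(\sqrt{\lambda T})$.

*Proof.* Combine Theorems 1 and 2 with Lemma 2 and Proposition B.2. $\blacksquare$

The case $q^i_j=0$ is an ordinary two-stage tabular MDP with an arbitrary kernel.

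**Corollary 2.** A single parallel causal bandit with smoothed parameter $\mu$ has minimax regret $\Theta(\min\{T,\sqrt{\mu T}\})$. This holds for stationary, oblivious and adaptive adversaries alike.

*Proof.* For $k=1$, the quota is $4T+1$. So the adversary of Theorem 2 is stationary. $\blacksquare$

Now suppose that the start state is followed by $H$ layers of reachable states. Each of these states carries a parallel graph and emits its own observed reward. The next state is drawn from a known kernel that depends on the current state and its variables. Let $\lambda_T^{(l)}$ be the parameter (4) of the matrix whose rows are the distributions on layer $l$ induced by deterministic policies.

**Corollary 3.** In this $H$-stage model,

$$\frac1{16000}\max_{l\in[H]}\sqrt{\lambda^{(l)}_TT}\ \le\ \mathrm{Regret}^*_T\ \le\ 15\sum_{l\in[H]}\sqrt{\lambda^{(l)}_TT}.$$

*Proof.* Under any learner, the distribution on layer $l$ lies in the convex hull of those rows. So each layer has its own solution of (5) and its own inequality (6).

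For the lower bound, apply the construction of Section 4.1 to one layer and set all other mean rewards to $1/2$. The benchmark's choices at earlier layers are drawn from that layer's $f^*$.

For the upper bound, let $\mathcal Y$ be the set of occupancy vectors restricted to heavy states. This set is convex, and each of its points is realized by a randomized Markov policy. Run ALG-DW with the sum of the layers' regularizers. Lemmas 3 and 4 and the light-state bound in (9) hold for each layer separately. The argument of Lemma 5 is coordinatewise, so the resulting bounds add over the layers. $\blacksquare$

## 5 Oblivious Adversaries

The adversary of Theorem 2 uses nothing about the learner except its visit counts. We show that this dependence cannot be removed.

Arrange $k=d^2$ states in a $d\times d$ grid, with $d\ge2$, and call its $d$ rows and $d$ columns *lines*. The start state has $2d$ variables of mean $0$. Setting the $j$th one to $1$ leads to a uniform state on the $j$th line. Every other intervention leads to a uniform state on the first line. Each grid state has one variable of mean $0$, so the learner simply chooses its value $x\in\{0,1\}$. For this instance, $\lambda=k$ and $G_T=\min\{T,\sqrt{2kT}\}$.

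**Theorem 3.** On the grid instance, some learner has regret

$$O\big(T^{4/5}(\sqrt k\log k)^{1/5}\big)$$

against every oblivious adversary. In particular, at $T=k$ the minimax regret is $\widetilde O(k^{9/10})$ against oblivious adversaries and $\Theta(k)$ against adaptive ones.

*Proof.* A random column meets each row in a uniform state. Studying one column therefore gives a nearly unbiased estimate of the value of every row, and likewise with the roles exchanged. We combine this fact with a standard blocking argument [20].

Let $\kappa=(d\log(2d)/T)^{1/5}$. We may assume $\kappa<1/2$, since otherwise the claim is trivial. Divide time into $B=\lfloor T/L\rfloor$ epochs of length $L=\lceil d/\kappa^3\rceil$. For an epoch $e$, a state $i$ and a line $a$, define

$$v_e(i)=\max_x\frac1L\sum_{t\in e}r_t(i,x),\qquad v_e(a)=\frac1d\sum_{i\in a}v_e(i).$$

Every fixed policy earns at most $L+L\max_a\sum_ev_e(a)$.

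*The learner.* At the start of epoch $e$, draw a line $A_e$ using Hedge, run on the estimates $\widehat v_1,\dots,\widehat v_{e-1}$ defined below. Independently draw a uniform row and a uniform column. Label each round of the epoch independently as a row probe, a column probe or an ordinary round, with probabilities $\kappa/2$, $\kappa/2$ and $1-\kappa$.

In a probe, play the sampled row or column and choose $x$ uniformly. In the ordinary rounds, play $A_e$ and run a fresh copy of ALG-DW on the instance consisting of that line alone.

*Ordinary rounds.* The one-line instance has parameter (4) at most $2d$. Apply Theorem 1 conditionally on $A_e$ and the labels, and then average over the labels. The expected reward in epoch $e$ is at least

$$(1-\kappa)L\,\mathbb Ev_e(A_e)-15\sqrt{2dL}\ \ge\ L\big(\mathbb Ev_e(A_e)-23\kappa\big).$$

*Estimates.* Let $a$ be a row, and let $i$ be its intersection with the sampled column. Let $\widehat r(x)$ be $4d/(\kappa L)$ times the total reward from the column probes that reach $i$ and choose $x$. Given the column, $\widehat r(x)$ is unbiased for $\frac1L\sum_{t\in e}r_t(i,x)$ and has variance at most $4d/(\kappa L)\le4\kappa^2$.

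Set $\widehat v_e(a)=\min\{1,\max_x\widehat r(x)\}$, and treat columns symmetrically. Since $i$ is uniform on $a$,

$$\big|\mathbb E\widehat v_e(a)-v_e(a)\big|\le\sqrt8\,\kappa\le3\kappa.$$

Because the adversary is oblivious, $\widehat v_e$ is independent of $A_e$ and of the earlier epochs.

*Combining.* For gains in $[0,1]$, Hedge over $2d$ experts and $B$ steps has regret at most $\sqrt{B\log(2d)}$ [21, Theorem 2.2]. Hence

$$\mathbb E\sum_ev_e(A_e)\ge\max_a\sum_ev_e(a)-6\kappa B-\sqrt{B\log(2d)}.$$

The total regret is at most $L+29\kappa T+\sqrt{TL\log(2d)}=O(\kappa T)$. The statement about adaptive adversaries follows from Corollary 1. $\blacksquare$

*Remark 2.* With stationary rewards, returning the policy of a uniformly random round gives simple regret $\mathrm{Regret}_T/T$. On the grid at $T=k$, this is $\widetilde O(k^{-1/10})$, while $\sqrt{\lambda/T}=1$. So, with known dynamics, the simple regret lower bound of [1] does not extend to every instance and horizon.

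## 6 Conclusion and Future Work

The convex program of Madhavan et al. was introduced to plan exploration under fixed rewards. After smoothing, its value determines the minimax regret against adaptive adversaries, up to universal constants, for every two-stage causal MDP and every horizon.

Three questions remain open here. First, our upper bound assumes known dynamics, whereas [1] learns them. The lower bound also applies when they are unknown, and the methods of [7, 8] may help to find the additional cost. Second, when the maximum over policies is taken inside the expectation, our bounds differ by a factor of order $\sqrt{\log K}$. Third, Theorem 3 shows that oblivious adversaries need a different parameter, which we have not identified.

# Appendices

## A Bounds on the Smoothed Causal Parameter

*Proof of Lemma 1.* We drop the state index.

(a) If $\mu<1$, a single term of Definition 1 gives $\mu\ge2e^{-1/2}>1$, a contradiction. If $\mu<m/2$, the $m$ variables with the smallest means give $\mu\ge2me^{-1/2}>m$, again a contradiction.

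By maximality of $m$, all the other variables have $q_j\ge1/(m+1)\ge1/(2m)$. Hence $\mu\le2m+2ne^{-\mu/(2m)}$. So either $\mu\le2m\log(n/m)$ or $\mu\le4m$.

(b) Since $1-q_j\ge q_j$, the sum is at most $1+2\sum_je^{-q_j\mu}=1+\mu\le2\mu$.

(c) Use $1\le v+e^{-v}$ with $v=q(b)\mu$, together with (3). This gives

$$Q_b(x)\le\mu\,Q_{do()}(x)+e^{-q(b)\mu}Q_b(x).$$

Therefore $\sum_x\max_bQ_b(x)\le\mu+\sum_be^{-q(b)\mu}\le3\mu$. $\blacksquare$

## B Duality of the Optimization Problems

*Proof of Lemma 2.* Write $\Delta_i(\rho)=\sqrt{\mu_i/(\mu_i+T\rho_i)}$. Definition (4) says that

$$\sqrt{\lambda_T/T}=\min_{\rho\in\mathcal P}\ \max_{\rho'\in\mathcal P}\ \langle\rho',\Delta(\rho)\rangle.$$

Taking $\rho=\rho^*$ and using (6) gives $\sqrt{\lambda_T/T}\le\varepsilon$.

For the reverse bound, fix $\rho\in\mathcal P$. On the support of $\rho^*$, we have $\Delta_i(\rho)\ge\Delta_i(1+\rho_i/\rho_i^*)^{-1/2}$. Under the probability weights $\rho_i^*\Delta_i/\varepsilon$, the mean of $\rho_i/\rho^*_i$ is at most $1$, by (6). Jensen's inequality gives $\langle\rho^*,\Delta(\rho)\rangle\ge\varepsilon/\sqrt2$. This proves the first claim.

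Next, $T\rho_i^*\Delta_i\le\min\{T\rho_i^*,\sqrt{\mu_iT\rho_i^*}\}$, so $\varepsilon T\le G_T$. Conversely, fix $\rho\in\mathcal P$ and use (7). At a light state, $T\rho_i\le\sqrt2\,T\rho_i\Delta_i$. At a heavy state,

$$\sqrt{\mu_iT\rho_i}\le\sqrt2\,T\Delta_i\sqrt{\rho_i\rho_i^*}\le\sqrt2\,T\Delta_i(\rho_i+\rho_i^*).$$

Summing and applying (6) gives $G_T\le2\sqrt2\,\varepsilon T\le3\varepsilon T$. $\blacksquare$

For the original parameter, the duality is exact.

**Proposition B.1.** $\displaystyle\sqrt\lambda=\max_{\rho\in\mathcal P}\sum_i\sqrt{m_i\rho_i}$.

*Proof.* Let $\rho^\circ$ be a maximizer, with value $\Phi$. It is strictly positive, because every state is reachable and the square root has infinite slope at $0$. Put $\Delta^\circ_i=\sqrt{m_i/\rho_i^\circ}$. First-order optimality gives

$$\langle\rho,\Delta^\circ\rangle\le\langle\rho^\circ,\Delta^\circ\rangle=\Phi\qquad\text{for all }\rho\in\mathcal P. \tag{10}$$

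Hence $\sqrt\lambda\le\Phi$. For any strictly positive $\rho\in\mathcal P$, Jensen's inequality and (10) give

$$\max_a\sum_iP_{(a,i)}\sqrt{m_i/\rho_i}\ \ge\ \sum_i\rho_i^\circ\Delta_i^\circ\,(\rho_i/\rho^\circ_i)^{-1/2}\ \ge\ \Phi.$$

If $\rho$ has a zero coordinate, the left side is infinite. $\blacksquare$

**Proposition B.2.** We always have $G_T\le2\sqrt{\lambda T\log(en)}$. If all $q^i_j=0$, then $G_T\le\sqrt{2\lambda T}$. If $T\ge\lambda/p_+^2$, then $G_T\ge\sqrt{\lambda T/2}$.

*Proof.* The upper bounds follow from Proposition B.1, Lemma 1(a) and Remark 1.

For the lower bound, apply (10) to a row that reaches state $i$. This gives $p_+\Delta_i^\circ\le\sqrt\lambda$, and so $m_i\le T\rho_i^\circ$. Since also $\mu_i\ge m_i/2$, the $i$th summand of (2) at $\rho^\circ$ is at least $\sqrt{m_iT\rho^\circ_i/2}$. Sum over $i$. $\blacksquare$

## C Proof of Lemma 6

We drop the state index. For $h=(j,\sigma)$, write $\psi_h(x)=\sigma(x_j-q_j)$, and let $p_h=e^{-q_j\mu}/\mu$ be the prior probability of $h$.

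Let $\mathbb P_0$ be the law of the interaction when the mean reward at this state is always $1/2$ and the other states keep their rules. Define weights by $w_{h,0}=p_h$ and the following update. If the $s$th visit occurs, for $s\le\nu$, and has outcome $(X,R)$, then

$$w_{h,s}=w_{h,s-1}\big(1+2\beta\,\psi_h(X)\,(2R-1)\big).$$

If that visit does not occur, then $w_{h,s}=w_{h,s-1}$.

Thus $w_{h,s}/p_h$ is the likelihood ratio of hypothesis $h$ against $\mathbb P_0$ for the history through the $s$th visit. Under $\mathbb P_0$, the sign $2R-1$ is uniform and independent of $X$ and of the past. So each weight is a martingale, and $\mathbb E_0\sum_hw_{h,s}=1$.

We measure the learner's information with a potential that has the same form of curvature as (8). Define a convex function $D_h\ge0$ on $(0,\infty)$ by

$$D_h(p_h)=D_h'(p_h)=0,\qquad D_h''(w)=\frac1{w(w+q_j)},$$

and let $\mathcal D_s=\sum_hD_h(w_{h,s})$.

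**Claim C.1.** For $s\le\nu$, we have $\mathbb E_0\mathcal D_s\le24\beta^2s$.

*Proof.* Condition on the history up to the choice of intervention at a visit, and let $w$ be the current weight of $h=(j,\sigma)$. Since $\beta\le1/4$, the new weight is at least $w/2$. On $[w/2,\infty)$, we have $D_h''\le4/(w(w+q_j))$. By Taylor's theorem and the martingale property, the expected increase of $D_h$ is at most

$$8\beta^2\,\frac{w}{w+q_j}\,\mathbb E\,\psi_h(X)^2.$$

If the intervention does not set $X_j$, then $\mathbb E\psi_h(X)^2\le q_j$, and the increase is at most $8\beta^2w$. If it does set $X_j$, the increase is at most $8\beta^2$. The latter case covers at most two hypotheses.

So the conditional expected increase of $\mathcal D$ is at most $8\beta^2(\sum_hw_{h,s-1}+2)$, whose expectation is $24\beta^2$. $\blacksquare$

**Claim C.2.** For all $w>0$ and $\theta\in(0,1]$,

$$|w-p_h|\le\frac2\mu\Big(\theta+\frac{D_h(w)}\theta\Big).$$

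*Proof.* Let

$$F(w)=\int_w^\infty\frac{dv}{v(v+q_j)}=\frac1{q_j}\log\Big(1+\frac{q_j}w\Big),$$

read as $1/w$ when $q_j=0$. Then $D_h'(w)=F(p_h)-F(w)$ and $F(w)\le1/w$. The inequality $1+ve^v\ge e^v$, with $v=q_j\mu$, gives $F(p_h)\ge\mu$. When $q_j=0$, this holds with equality. Consequently,

$$D_h'(p_h+2/\mu)\ge\mu/2.$$

The function $D_h'$ is increasing and concave, and it vanishes at $p_h$. Concavity gives $D_h'(p_h+2\theta/\mu)\ge\theta\mu/2$. It also gives $D'_h(p_h-v)\le-D'_h(p_h+v)$ for $0<v<p_h$. Hence $|D_h'(w)|\ge\theta\mu/2$ whenever $|w-p_h|\ge2\theta/\mu$. Integrating,

$$D_h(w)\ge\frac{\theta\mu}2\Big(|w-p_h|-\frac{2\theta}\mu\Big),$$

which is the claim. $\blacksquare$

We now bound the expected reward in excess of $1/2$. Visits after the $\nu$th contribute nothing.

Consider the $s$th visit, for $s\le\nu$. Under hypothesis $(j,\sigma)$, its conditional expected excess is $\beta\sigma(z-q_j)$ if the learner performs $do(X_j=z)$. Under any other intervention it is $0$. Let $E_{s,j,z}$ be the event that the $s$th visit occurs and uses $do(X_j=z)$. Averaging over the prior and changing measure to $\mathbb P_0$, this visit contributes

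$$\beta\sum_{j,z}(z-q_j)\ \mathbb E_0\Big[\mathbf 1_{E_{s,j,z}}\big(w_{(j,+1),s-1}-w_{(j,-1),s-1}\big)\Big].$$

The two signs have equal prior weight, so the first visit contributes $0$.

For $2\le s\le\nu$, note that the events $E_{s,j,z}$ are disjoint and $|z-q_j|\le1$. Apply Claim C.2 to both weights, then Claim C.1, and use $\mu\ge1$. The contribution is at most

$$\frac{2\beta}\mu\Big(2\theta+\frac{24\beta^2(\nu-1)}\theta\Big)\le\beta\Big(4\theta+\frac{48\delta^2}\theta\Big).$$

With $\theta=4\delta$, this equals $28\delta\beta$. Summing over the $\nu-1$ visits proves the lemma. $\blacksquare$
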